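# The Size of Solutions of DAD Problems: Explicit Estimates and Staircase Kernels

Claude

*Autonomous unpublished manuscript*

Let $k$ be a bounded nonnegative kernel and let $\alpha,\beta$ be positive integrable functions with equal integrals. The *DAD* problem asks for positive integrable $f,g$ such that $f(s)k(s,t)g(t)$ has marginals $\alpha$ and $\beta$. Nussbaum asked in 1993 for explicit bounds on $f/\alpha$ when $k$ is neither symmetric nor bounded away from zero. We define a number $h$ which is positive exactly when the problem is compatible and indecomposable and its row and column integrals are bounded away from zero. We prove that the ratio $\kappa$ of the essential supremum of $f/\alpha$ to its essential infimum is at most $e\cdot e^{1/h}$. Examples show that the base $e$ cannot be lowered below $\sqrt5$. For doubly stochastic scaling on $[0,1]$, with $0\le k\le1$ and $k\ge 1/M$ where $|s-t|<\sigma$, the supremum of $\kappa$ is $M^{(1+o(1))/\sigma}$ as $\sigma\to0$ and $M\to\infty$. For fixed $\sigma$ with $1/\sigma$ not an integer, it has exact order $M^{\lceil1/\sigma\rceil}$. We also show that compatibility implies solvability whenever the row and column integrals have integrable reciprocals, and that this integrability cannot be relaxed.

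## 1. Introduction

A fully indecomposable nonnegative matrix $A$ can be made doubly stochastic by multiplying it on both sides by positive diagonal matrices [3, 13]. Menon and Schneider [9] treated arbitrary row and column sums. Nussbaum [12] extended their theorem to the equations

$$\int_T f(s)k(s,t)g(t)\,\nu(dt)=\alpha(s),\qquad \int_S f(s)k(s,t)g(t)\,\mu(ds)=\beta(t),\tag{1.1}$$

where $k\ge0$ is bounded and $f,g,\alpha,\beta$ are positive and integrable. He showed that a necessary *compatibility condition* on the zero set of $k$ is also sufficient, provided that the row and column integrals of $k$ are bounded away from zero and two technical hypotheses hold.

His proof is by compactness and gives no bound for

$$\kappa=\operatorname{ess\,sup}(f/\alpha)\,/\operatorname{ess\,inf}(f/\alpha).$$

Remark 5.11 of [12] asks for a direct and explicit bound which also holds for the kernels $k+\varepsilon$, uniformly in $\varepsilon$. Such a bound is immediate when $\inf k>0$. The only other case recorded there is that of symmetric $k$ with $\alpha=\beta$, studied by Nowosad [10], Karlin and Nirenberg [7], and Borwein, Lewis, and Nussbaum [2].

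More is known for matrices. If the nonzero entries of a fully indecomposable $n\times n$ matrix lie in $[1/M,1]$, the work of Kalantari and Khachiyan [6] gives $\log\kappa=O(n\log(nM))$ for doubly stochastic scaling. See [1, Section 3] for other marginals. These estimates grow with $n$ and do not pass to kernels. He [5] obtained a bound independent of $n$ when a fixed fraction, greater than one half, of each row and column is bounded below relative to the largest entry.

We answer Nussbaum's question in the generality in which it was posed, and we show by examples how little the answer can be improved. Some new information about $k$ has to enter. For instance, let $\alpha=\beta=1$ on $[0,1]$, and let $k=\varepsilon$ on $[0,\frac12]\times[\frac12,1]$ and $k=1$ elsewhere. This kernel has no zeros and its row and column integrals exceed $\frac12$, but $\kappa=\varepsilon^{-1/2}$. We therefore measure how much of $k$ lies on rectangles whose side lengths add up to one.

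In Section 2 this leads to a number $h$ and to the estimate $\kappa\le e^{1+1/h}$ (Theorem 2.8). In Section 3 we construct kernels with $\kappa\ge 5^{-9/4}(\sqrt5)^{1/h}$ (Theorem 3.3). Thus the worst value of $\log\kappa$ has order $1/h$ as $h\to0$. We do not determine the best base between $\sqrt5$ and $e$.

Section 4 concerns kernels with $k\le1$ and $k\ge1/M$ on a prescribed set. Here we obtain exact exponents, given by the lengths of certain chains of zero rectangles (Theorem 4.2). For a band of half-width $\sigma$ about the diagonal, the setting of [7, 10], symmetric kernels obey a bound polynomial in $M/\sigma$. For nonsymmetric kernels the correct size is $M^{(1+o(1))/\sigma}$ as $\sigma\to0$ and $M\to\infty$ (Theorem 4.4).

In Section 5 we return to existence. It is suggested after Corollary 3.13 of [12] that the two technical hypotheses may be unnecessary. Theorem 5.1 confirms this, and it replaces the lower bound on the row and column integrals by integrability of their reciprocals. That condition goes back to Fortet [4], who used it for continuous kernels under a positivity assumption; see also [8].

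## 2. An Explicit Estimate for General Bounded Kernels

After multiplication by constants we may assume that $k\le1$ and that $P=\alpha\mu$ and $Q=\beta\nu$ are probability measures. Write

$$Kv(s)=\int k(s,t)v(t)\,Q(dt),\qquad K^*u(t)=\int k(s,t)u(s)\,P(ds).$$

With $u=f/\alpha$ and $v=g/\beta$, equations (1.1) become

$$u\,Kv=1,\qquad v\,K^*u=1\qquad\text{almost everywhere}.\tag{2.1}$$

A *solution* is a pair of positive functions $u\in L^1(P)$, $v\in L^1(Q)$ satisfying (2.1). We put $\kappa(u)=\operatorname{ess\,sup}u/\operatorname{ess\,inf}u$. The decreasing rearrangement of $u$ on $(0,1)$ is denoted by $u^*$, and the complement of a set $I$ by $I'$.

The following is assumed throughout. Its last part is necessary for solvability.

**Hypothesis 2.2.** *$(S,P)$ and $(T,Q)$ are probability spaces, $k$ is measurable, and $0\le k\le1$. The row integrals $r_1=K1$ and the column integrals $r_2=K^*1$ are positive almost everywhere.*

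A *zero rectangle* is a set $I\times J$, with $P(I)>0$ and $Q(J)>0$, on which $k=0$ almost everywhere. Under Hypothesis 2.2, Definitions 2.13 and 2.14 of [12] read as follows. The kernel is *compatible* if every zero rectangle satisfies $P(I)+Q(J)\le1$, with equality only when $I'\times J'$ is also a zero rectangle. It is *indecomposable* if $I\times J$ and $I'\times J'$ are never both zero rectangles.

**Definition 2.3.** A *weight* is a measurable function with values in $[0,1]$, and its *mass* is its integral. Let $c(p,q)$ be the infimum of $\int\phi\,K\chi\,dP$ over weights $\phi$ on $S$ of mass $p$ and weights $\chi$ on $T$ of mass $q$. Put $c(p)=c(p,1-p)$. The *margin* $h(k)$ is the largest $h\in[0,\frac12]$ such that

$$c(p)\ge h\min\{h,\,p,\,1-p\}\qquad\text{for }0<p<1.\tag{2.4}$$

Increasing $k$ cannot decrease $c$ or $h$. Interchanging $S$ and $T$ replaces $c(p)$ by $c(1-p)$ and leaves $h$ unchanged.

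**Lemma 2.5.** (a) *If $k$ is compatible and indecomposable, then $c$ is bounded away from zero on compact subsets of $(0,1)$.*

(b) *$h(k)>0$ if and only if $k$ is compatible and indecomposable and $r_1,r_2$ are essentially bounded away from zero.*

*Proof.* (a) Suppose not. Then there are weights $\phi_n,\chi_n$ of masses $p_n,1-p_n$, with $p_n\to p\in(0,1)$ and $\int\phi_nK\chi_n\,dP\to0$. We may assume that they converge weakly in $L^2$ to weights $\phi,\chi$. Since $K$ is a Hilbert–Schmidt operator, $\int\phi K\chi\,dP=0$. Hence $\{\phi>0\}\times\{\chi>0\}$ is a zero rectangle whose sides have total measure at least one. This contradicts the assumptions.

(b) If $r_1\ge\delta$, then writing $K\chi=r_1-K(1-\chi)$ gives $c(p)\ge\delta p-p^2$. A lower bound on $r_2$ gives the corresponding estimate near $p=1$. Together with (a), this proves sufficiency.

Conversely, let $h>0$. Applying (2.4) to small multiples of indicator functions gives $r_1,r_2\ge h$. A zero rectangle with $P(I)+Q(J)\ge1$ would give $c(p)=0$ for some $p\in(0,1)$. So every zero rectangle has $P(I)+Q(J)<1$, which implies compatibility and indecomposability. ∎

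The next inequality is our main tool. Its point is that $v$ does not appear in it.

**Lemma 2.6.** *Let $(u,v)$ be a solution, and let $\phi,\psi$ be weights on $S$ of masses $p,q$. Then*

$$c(p,q)\le\int\frac{\phi}{u}\,dP\int\psi u\,dP.\tag{2.7}$$

*Proof.* Put $\chi=v\,K^*(\psi u)$. By (2.1), $0\le\chi\le1$ and $\int\chi\,dQ=\int\psi u\,Kv\,dP=q$. Since $k\le1$, we have $\chi\le v\int\psi u\,dP$. Therefore $K\chi\le u^{-1}\int\psi u\,dP$. Multiply by $\phi$ and integrate. ∎

We shall integrate (2.7) over level sets, as in proofs of Cheeger-type inequalities. For $\lambda>0$ define

$$p(\lambda)=P(u>\lambda),\qquad A(\lambda)=\int_{u>\lambda}\frac\lambda u\,dP,\qquad F(\lambda)=\int_{u\le\lambda}\frac u\lambda\,dP.$$

Then $A\le p$ and $F\le1-p$. By Fubini's theorem, $A$ and $F$ each have integral one with respect to $d\lambda/\lambda$.

**Theorem 2.8.** *If $h=h(k)>0$, then every solution satisfies*

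$$\kappa(u)\le e^{1+1/h}\qquad\text{and}\qquad\kappa(v)\le e^{1+1/h}.$$

*Proof.* By symmetry it suffices to treat $u$. Let $\Lambda=(\operatorname{ess\,inf}u,\operatorname{ess\,sup}u)$. For $\lambda\in\Lambda$ we have $0<p<1$. Lemma 2.6, applied to the indicators of $\{u>\lambda\}$ and $\{u\le\lambda\}$, gives

$$AF\ge h\min\{h,p,1-p\}.$$

Consequently $A+F\ge2h$ if $h\le p\le1-h$. Also $F\ge h$ if $p<h$, and $A\ge h$ if $p>1-h$. Put

$$y_1=p+F=\int\min\{1,u/\lambda\}\,dP,\qquad y_2=1-p+A=\int\min\{1,\lambda/u\}\,dP.$$

Both functions take values in $[h,1]$ on $\Lambda$. If $p<h$, then either $F\ge2h$ or $y_1<3h$, and the analogous statement holds if $p>1-h$. Hence, throughout $\Lambda$,

$$2h\le F+F\,1_{\{y_1<3h\}}+A+A\,1_{\{y_2<3h\}}.\tag{2.9}$$

The functions $y_1,y_2$ are monotone and locally absolutely continuous, with $F\,d\lambda/\lambda=-dy_1$ and $A\,d\lambda/\lambda=dy_2$. The integrals over $\Lambda$ of the four terms on the right of (2.9) are therefore at most $1-h$, $2h$, $1-h$ and $2h$. Thus $2h\log\kappa(u)\le2+2h$. ∎

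A solution does exist when $h>0$; this is contained in Theorem 5.1.

Remark 5.11 of [12] concerns the function $x_\varepsilon=\alpha/f_\varepsilon$, where $(f_\varepsilon,g_\varepsilon)$ solves (1.1) for $k+\varepsilon$ and $\int x_\varepsilon\,d\mu=1$. The assumptions made there give compatibility, indecomposability [12, Proposition 4.5], and positive lower bounds for $r_1,r_2$ [12, Lemma 2.18]. Hence $h(k)>0$, and the following is the estimate requested.

**Corollary 2.10.** *If $h=h(k)>0$ and $\mu(S)<\infty$, then for every $\varepsilon>0$,*

$$\frac{e^{-1-1/h}}{\mu(S)}\le x_\varepsilon\le\frac{e^{1+1/h}}{\mu(S)}\qquad\text{almost everywhere}.$$

*Proof.* The kernel $(k+\varepsilon)/(1+\varepsilon)$ lies between $k$ and $1$, so its margin is at least $h$. Apply Theorem 2.8. ∎

*Remark 2.11.* Let $k$ be a fully indecomposable $n\times n$ matrix of zeros and ones, $n\ge2$, with uniform $P$ and $Q$. The infimum defining $c(p)$ is attained at extreme points. These have the form $\phi=1_I+x1_{\{a\}}$ and $\chi=1_J+(1-x)1_{\{b\}}$, where $a\notin I$, $b\notin J$ and $|I|+|J|=n-1$. If $k(I,J)$ denotes the sum of the entries in $I\times J$, then

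$$n^2c(p)\ge x\,k(I\cup\{a\},J)+(1-x)\,k(I,J\cup\{b\}).$$

Each of these two sums is at least one unless its rectangle is empty. So $h\ge1/n$ and $\kappa\le e^{n+1}$, whereas the estimate from [6] is $n^{O(n)}$.

## 3. Staircase Kernels

In this section $S=T=[0,1]$ with Lebesgue measure. Fix an integer $n\ge1$, numbers $L,w>0$ with $nL+w=1$, and $0<\theta\le1$. For $1\le i\le n$ put

$$S_i=[(i-1)L,\,iL),\qquad T_i=[(i-1)L+w,\,iL+w).$$

Put also $S_{n+1}=[nL,1]$ and $T_0=[0,w)$. The *staircase kernel* equals $1$, $\theta$ or $0$ on $S_i\times T_j$ according as $j<i$, $j=i$ or $j>i$. Observe that $k\ge\theta$ almost everywhere on $\{t<s+w\}$.

**Lemma 3.1.** *Let $z>1$ be the unique root of*

$$\frac{z-1}{z}\bigl(1+\theta(z-1)\bigr)=\frac Lw.\tag{3.2}$$

*Then the staircase kernel has a solution with $\kappa(u)\ge z^{n-1}$.*

*Proof.* The left side of (3.2) increases from $0$ to $\infty$, so $z$ exists. For $1\le i\le n$ define

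$$u=(z-1)z^{-i}/L\ \text{ on }S_i,\qquad v=w(z-1)z^{i-1}/L\ \text{ on }T_i.$$

Put $u=z^{-n}/w$ on $S_{n+1}$ and $v=1$ on $T_0$. For $0\le i\le n$, the integral of $u$ over $S_{i+1}\cup\dots\cup S_{n+1}$ is $z^{-i}$, and the integral of $v$ over $T_0\cup\dots\cup T_i$ is $wz^i$. This gives (2.1) on $S_{n+1}$ and on $T_0$. On each remaining interval, $uKv$ or $vK^*u$ equals

$$\frac{w(z-1)}{Lz}\bigl(1+\theta(z-1)\bigr)=1.$$

Comparing $u$ on $S_1$ and $S_n$ completes the proof. ∎

**Theorem 3.3.** *For every $h\in(0,\frac25]$ there is a kernel on $[0,1]^2$ with values in $\{0,1\}$ and margin at least $h$ which has a solution with*

$$\kappa(u)\ge5^{-9/4}(\sqrt5)^{1/h}.$$

*Proof.* Take $n=\lfloor\frac1{2h}-\frac14\rfloor$, $w=1/(4n+1)$, $L=4w$ and $\theta=1$. Then $2w\ge h$ and $z=5$. Since $n-1>\frac1{2h}-\frac94$, Lemma 3.1 gives the bound on $\kappa(u)$. It remains to show that $h(k)\ge2w$.

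The kernel is nondecreasing in $s$ and nonincreasing in $t$. Hence $c(p)$ is its integral over $[0,p]\times[p,1]$. For $p\le w$ this equals $p(5w-p)\ge4wp$. The symmetry $(s,t)\mapsto(1-t,1-s)$ gives $c(p)\ge4w(1-p)$ for $p\ge1-w$.

For $w\le p\le1-w$, write $p=(i-1)L+a$ with $1\le i\le n$ and $0\le a\le4w$. The rows in $S_i$ contribute $a(5w-a)$, which is at least $4w^2$ if $a\ge w$. If $a<w$, then $i\ge2$, and the rows in $S_{i-1}$ contribute a further $4w(w-a)$. In both cases $c(p)\ge4w^2$. Thus (2.4) holds with $2w$ in place of $h$. ∎

## 4. Kernels Bounded Below on a Prescribed Set

Let $\Omega\subset S\times T$ be a measurable set whose indicator has positive margin. For $M\ge1$, let $\Gamma_\Omega(M)$ be the supremum of $\kappa(u)$ over all solutions for all kernels with

$$M^{-1}1_\Omega\le k\le1.$$

If $\Omega=S\times T$, then (2.1) gives $\Gamma_\Omega(M)\le M$. We look for the power of $M$ which is needed in general.

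**Definition 4.1.** A *chain of length $m\ge0$* for $\Omega$ is a sequence of zero rectangles $I_j\times J_j$ of $1_\Omega$, $1\le j\le m$, such that

$$I_j\subset I_{j+1},\qquad J_j\supset J_{j+1},\qquad P(I_{j+1})+Q(J_j)\ge1\qquad(1\le j<m).$$

The chain is *strict* if all the last inequalities are strict.

Recall from the proof of Lemma 2.5 that $P(I_j)+Q(J_j)<1$. When $\Omega=\bigcup_{a=1}^NU_a\times W_a$ is a finite union of measurable rectangles and $E\subset\{1,\dots,N\}$, we write

$$I(E)=S\setminus\bigcup_{a\notin E}U_a,\qquad J(E)=T\setminus\bigcup_{a\in E}W_a.$$

The rectangle $I(E)\times J(E)$ is disjoint from $\Omega$. We call the union *nondegenerate* if $P(I(E))+Q(J(\tilde E))\ne1$ for all $E,\tilde E$ for which both terms are positive.

**Theorem 4.2.** *Let $d\ge1$ be an integer. In the following, $C_1,C_2>0$ do not depend on $M$.*

(a) *If $P$ is nonatomic and $\Omega$ has a strict chain of length $d-1$, then $\Gamma_\Omega(M)\ge C_1M^d$.*

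(b) *If $\Omega$ is a finite union of rectangles and has no chain of length $d$, then $\Gamma_\Omega(M)\le C_2M^d$.*

(c) *If $P$ is nonatomic and $\Omega$ is a nondegenerate finite union of rectangles, then there is a longest chain. If its length is $d-1$, both estimates hold.*

*Proof.* (a) Since $\Gamma_\Omega\ge1$, it suffices to consider large $M$. Extend the chain by putting $I_0=J_d=\emptyset$, $J_0=T$ and $I_{d+1}=S$. Since $P$ is nonatomic, we can choose $I_d\supset I_{d-1}$ with $1-Q(J_{d-1})<P(I_d)<1$. The numbers $p_j=P(I_j)$ and $q_j=1-Q(J_j)$ then satisfy

$$0=q_0<p_1<q_1<\dots<p_d<q_d=1.$$

Let $S_i=I_i\setminus I_{i-1}$ for $1\le i\le d+1$, and $T_j=J_{j-1}\setminus J_j$ for $1\le j\le d$. Up to a null set, $\Omega$ lies in the union of the cells $S_i\times T_j$ with $j\le i$.

Give mass $p_j-q_{j-1}$ to $S_j\times T_j$ and mass $q_j-p_j$ to $S_{j+1}\times T_j$, with constant density on each cell. This is the northwest corner rule for transportation problems, and the resulting measure has marginals $P,Q$. Choose $0<b<B$ so that these $2d$ densities lie in $(b,B)$.

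We perturb this density. For $z>1$, prescribe the values $\pi_{ij}=0$ for $i<j$ and $\pi_{ij}=Bz^{j+1-i}$ for $i\ge j+2$. The marginal conditions on $S_1,T_1,S_2,\dots,T_d$ then determine $\pi_{11},\pi_{21},\pi_{22},\dots,\pi_{d+1,d}$ in turn. The condition on $S_{d+1}$ follows because the total mass is one. As $z\to\infty$, these $2d$ values tend to the unperturbed ones, so they lie in $(b,B)$ for large $z$.

Take $z=bM/B$. Put $u=z^{-i}$ on $S_i$, $v=Bz^{j+1}$ on $T_j$, and $k=\pi/(uv)$. Then (2.1) holds and $\kappa(u)=z^d$. On $S_i\times T_j$, the kernel lies in $[1/M,1/z]$ if $i=j$, lies in $[b/B,1]$ if $i=j+1$, and equals $1$ if $i\ge j+2$. Thus $M^{-1}1_\Omega\le k\le1$ for large $M$.

(b) Choose $\gamma\in(0,1)$ smaller than every positive number of the form $1-P(I(E))-Q(J(\tilde E))$. Let $(u,v)$ be a solution. By Theorem 2.8, $u$ is bounded, so we may assume that $\operatorname{ess\,sup}u=2$. For $1\le j\le d$ put

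$$\lambda_j=\Bigl(\frac{\gamma}{NM}\Bigr)^{j-1},\qquad E_j=\{a:P(U_a\cap\{u>\lambda_j\})>0\},$$

and let $I_j=I(E_j)$, $J_j=J(E_j)$. The sets $I_j$ increase and the sets $J_j$ decrease. We have $u\le\lambda_j$ almost everywhere on $I_j'$, so $P(I_j)>0$.

If $a\in E_j$, the equation $uKv=1$ gives $\int_{W_a}v\,dQ\le M/\lambda_j$. Hence $\int_{J_j'}v\,dQ\le NM/\lambda_j$. The measure with density $ukv$ has marginals $P,Q$, and therefore

$$1-P(I_{j+1})-Q(J_j)\le\iint_{I_{j+1}'\times J_j'}ukv\,dP\,dQ\le\frac{NM\lambda_{j+1}}{\lambda_j}=\gamma.$$

By the choice of $\gamma$, the left side is not positive. Since there is no chain of length $d$, we must have $Q(J_d)=0$. Thus $1/u\le\|v\|_1\le NM/\lambda_d$, and $\kappa(u)\le2N^d\gamma^{1-d}M^d$.

(c) Given a chain, put $E_j=\{a:P(U_a\cap I_j)>0\}$. Up to null sets, $I_j\subset I(E_j)$ and $J_j\subset J(E_j)$. The rectangles $I(E_j)\times J(E_j)$ therefore form a chain of the same length, and it is strict by nondegeneracy. The measures $P(I(E_j))$ increase strictly, so the $E_j$ are distinct and the length is bounded. Now apply (a) and (b). ∎

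For the rest of this section $S=T=[0,1]$ with Lebesgue measure and $0<\sigma\le1$. We write $\Gamma_\sigma$ for $\Gamma_\Omega$ when $\Omega$ is the band $\Omega_\sigma=\{|s-t|<\sigma\}$. If $I\times J$ is a zero rectangle for this band, the essential supports of $I$ and $J$ are at distance at least $\sigma$. Hence $|I|+|J|\le1-\sigma$. By Lemma 2.5, the band has positive margin.

**Corollary 4.3.** *If $1/\sigma$ is not an integer, there are constants $C_1,C_2>0$, depending only on $\sigma$, such that*

$$C_1M^{\lceil1/\sigma\rceil}\le\Gamma_\sigma(M)\le C_2M^{\lceil1/\sigma\rceil}\qquad\text{for all }M\ge1.$$

*Proof.* Let $d=\lceil1/\sigma\rceil$. For small $\varepsilon>0$, the sets $I_j=[0,(j-1)\sigma+j\varepsilon]$ and $J_j=[j\sigma+j\varepsilon,1]$, $1\le j<d$, form a strict chain. This gives the lower bound.

Choose $\tau$ with $1/d<\tau<\sigma$, and a finite union of squares $\Omega$ with $\Omega_\tau\subset\Omega\subset\Omega_\sigma$. A chain of length $m\ge1$ for $\Omega$ satisfies $|I_{j+1}|\ge|I_j|+\tau$ and $|I_m|<1-\tau$. Hence $m\tau<1$, so $m<d$. Since $\Gamma_\sigma\le\Gamma_\Omega$, Theorem 4.2(b) gives the upper bound. ∎

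The constants in Corollary 4.3 deteriorate as $\sigma\to0$. Lemma 2.6 and the staircase kernels give estimates which are uniform in both parameters.

**Theorem 4.4.** *Let $0<\sigma\le1$ and $\ell=\log M\ge2$. Then*

$$\frac{\ell-\log\ell-1}{\sigma}-3\ell\ \le\ \log\Gamma_\sigma(M)\ \le\ \frac{\ell+2\log\ell+11}{\sigma}+4\ell.$$

*In particular, $\Gamma_\sigma(M)=M^{(1+o(1))/\sigma}$ as $\sigma\to0$ and $M\to\infty$, at any relative rates.*

*Proof.* For the lower bound, let $n$ be the integer part of $(1-\sigma)/(\sigma(1+1/\ell))$. Then $n-1\ge(1-1/\ell)/\sigma-3$, so it suffices to show that

$$\log\Gamma_\sigma(M)\ge(n-1)(\ell-\log\ell).$$

This is trivial if $n=0$. Otherwise take the staircase kernel with $w=\sigma$, $L=(1-\sigma)/n$ and $\theta=1/M$. It is at least $1/M$ on $\Omega_\sigma$. By (3.2), $\theta(z-1)>L/w-1\ge1/\ell$. Thus $z>M/\ell$, and Lemma 3.1 applies.

For the upper bound, let $k$ be any admissible kernel and $(u,v)$ a solution. Now take $n=\lceil4(\ell+1)/\sigma\rceil$, so that

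$$\sigma-4/n\ge\sigma\ell/(\ell+1)\qquad\text{and}\qquad n\le7\ell/\sigma.$$

We claim that

$$c(p,q)\ge\frac1{Mn^2}\qquad\text{if } p,q\ge\frac1n\ \text{ and }\ p+q\ge1-\sigma+\frac4n.\tag{4.5}$$

Divide $[0,1]$ into $n$ equal intervals, and let $\phi_i,\chi_j$ be the averages over them of weights of masses $p,q$. With $m=\lfloor\sigma n\rfloor-1$ we have

$$\int\phi\,K\chi\,dP\ge\frac1{Mn^2}\sum_{|i-j|\le m}\phi_i\chi_j.$$

The sum is bilinear, so its minimum is attained at extreme points. There $\phi_i=1$ on a set $I$ of $\lfloor pn\rfloor$ indices, and $\chi_j=1$ on a set $J$ of $\lfloor qn\rfloor$ indices. Both sets are nonempty, and $|I|+|J|>n-\sigma n+2>n-m$. If their distance exceeded $m$, at least $m$ indices between a closest pair would belong to neither set, which is impossible. So the sum is at least one, and (4.5) follows.

Put $\lambda_+=u^*(\sigma/2)$, $\lambda_-=u^*(1-\sigma/2)$ and $D=\ell+2\log\ell\le2\ell$. Suppose that $e^D\lambda_-<\lambda<\lambda_+$. The sets $\{u>\lambda\}$ and $\{u\le e^{-D}\lambda\}$ both have measure at least $\sigma/2\ge1/n$. By (4.5) and Lemma 2.6, either

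$$P(e^{-D}\lambda<u\le\lambda)>\frac{\sigma\ell}{\ell+1}\qquad\text{or}\qquad A(\lambda)F(e^{-D}\lambda)\ge\frac{e^D}{Mn^2}\ge\Bigl(\frac\sigma7\Bigr)^2.$$

We measure sets of $\lambda$ by $d\lambda/\lambda$. The left side of the first inequality has integral $D$, so that inequality holds on a set of measure at most $D(1+1/\ell)/\sigma\le(D+2)/\sigma$. The second implies $A(\lambda)+F(e^{-D}\lambda)\ge2\sigma/7$, so it holds on a set of measure at most $7/\sigma$. Therefore

$$\log(\lambda_+/\lambda_-)\le2\ell+(D+9)/\sigma.\tag{4.6}$$

It remains to control the extreme values of $u$. Every section of $\Omega_\sigma$ has length at least $\sigma$, so $c(p,1-\sigma/2)\ge p\sigma/(2M)$. Apply Lemma 2.6 with $\phi=1_{\{u>\lambda\}}$ and a weight $\psi$ of mass $1-\sigma/2$ carried by $\{u\le\lambda_+\}$. It gives $\lambda\le2M\lambda_+/\sigma$ whenever $P(u>\lambda)>0$.

In the same way, $c(1-\sigma/2,q)\ge q\sigma/(2M)$. Taking $\phi$ of mass $1-\sigma/2$ carried by $\{u\ge\lambda_-\}$ and $\psi=1_{\{u<\lambda\}}$, we get $\operatorname{ess\,inf}u\ge\sigma\lambda_-/(2M)$. Thus $\log\kappa(u)$ exceeds the left side of (4.6) by at most $2\log(2M/\sigma)\le2\ell+2/\sigma$. ∎

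*Remark 4.7.* The symmetric case of [7, 10] behaves quite differently. Let $k$ be an admissible symmetric kernel with solution $(u,u)$, and divide $[0,1]$ into $n=\lceil1/\sigma\rceil$ equal intervals. On each such interval $E$, (2.1) gives $(\int_Eu)^2\le M/n$. Hence $\|u\|_1^2\le Mn$. It also gives $1/\|u\|_1\le u\le Mn\|u\|_1$, so $\kappa(u)\le(Mn)^2$. Theorem 4.4 shows that no bound polynomial in $M/\sigma$ holds without symmetry.

## 5. Existence When Row and Column Integrals Are Not Bounded Below

We use one known existence result: (2.1) has a solution if $k$ is bounded above and below by positive constants. See [11, Section 4] and the introduction of [12].

**Theorem 5.1.** (a) *If $1/r_1\in L^1(P)$ and $1/r_2\in L^1(Q)$, then (2.1) has a solution if and only if $k$ is compatible.*

(b) *If $r_2$ is essentially bounded away from zero, then (2.1) has a solution if and only if $k$ is compatible and $1/r_1\in L^1(P)$.*

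*Proof.* The necessity of compatibility is shown in [12, Section 2].

(a) We first reduce to the indecomposable case. A compatible kernel which is decomposable is carried by two blocks $S_1\times T_1$ and $S_2\times T_2$, with $P(S_i)=Q(T_i)$. After the measures are normalized, each block again satisfies the hypotheses. Indeed, compatibility of the first block follows by enlarging a zero rectangle $I\times J$ in it to $I\times(J\cup T_2)$, and likewise for the second. On any block obtained by repeated splitting we have $r_1\le Q(T_i)=P(S_i)$, so $\int_{S_i}dP/r_1\ge1$. The splitting therefore stops after finitely many steps. Solutions on the blocks combine to give a solution, so we may assume that $k$ is indecomposable.

Let $\rho$ be the increasing rearrangement of $r_1$. As in Lemma 2.5,

$$c(p)\ge\int_0^p\rho-p^2\ge\tfrac12p\,\rho(p/2)-p^2.$$

Since $1/\rho$ is nonincreasing and integrable, $p/\rho(p)\to0$ as $p\to0$. Hence $p/c(p)\le4/\rho(p/2)$ for small $p$. With Lemma 2.5(a), this shows that

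$$H(p)=\int_0^p\frac{q}{c(q)}\,dq<\infty\qquad\text{for }p<1.$$

Let $(u_n,v_n)$ be a solution for $k_n=(nk+1)/(n+1)\ge k$, normalized by $\|u_n\|_1=1$. Put $R_n(p)=\int_p^1u_n^*$. Choose a weight $\phi$ of mass $p$ which equals one where $u_n>u_n^*(p)$ and zero where $u_n<u_n^*(p)$. Lemma 2.6 with $\psi=1-\phi$ gives

$$u_n^*(p)\le\frac{p}{c(p)}\,R_n(p).\tag{5.2}$$

Since $R_n\le1$, the sequence $u_n$ is uniformly integrable. By symmetry, so is $v_n/\|v_n\|_1$. Since $R_n'=-u_n^*$, inequality (5.2) also gives $R_n(p)\ge e^{-H(p)}$.

By the Dunford–Pettis theorem, we may assume that $u_n\to u$ weakly in $L^1(P)$. For any set $E$ of positive measure, $\int_Eu_n\,dP\ge e^{-H(1-P(E))}$. Thus $u>0$ almost everywhere. Since $k$ is bounded, weak convergence gives $v_n\to v:=1/K^*u$ almost everywhere, and $v$ is finite and positive almost everywhere.

The norms $\|v_n\|_1$ are bounded. Otherwise a subsequence of $v_n/\|v_n\|_1$ would tend to zero almost everywhere, contrary to Vitali's theorem. Hence $v_n$ is uniformly integrable and $v_n\to v$ in $L^1(Q)$. It follows that $u_n\to1/Kv$ almost everywhere, and hence in $L^1(P)$. So $u=1/Kv$, and $(u,v)$ is a solution.

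(b) Sufficiency follows from (a). Conversely, let $(u,v)$ be a solution and let $r_2\ge\delta>0$. Then $u\ge1/\|v\|_1$, so $v\le\|v\|_1/\delta$. This in turn gives $1/r_1\le u\|v\|_1/\delta$, which is integrable. ∎

*Remark 5.3.* Part (a) shows that Theorem 3.9 of [12] holds without its Hypothesis 3.8, and with its Hypothesis 2.15 in place of Hypothesis 3.6. The two-sided bounds asserted there follow as in the proof of (b). Part (b) shows that the integrability condition cannot be relaxed. For example, let $\rho:[0,1]\to(0,1]$ be any measurable function with $\int1/\rho=\infty$. The kernel $k(s,t)=\rho(s)$ is positive, has row integrals $\rho$ and constant column integrals, and has no solution.
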